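# A SHORT PROOF THAT LATTICE AND DIRECTED SUBSPACES CAN BE RECOGNIZED FEASIBLY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Del Valle, Kreinovich and Wojciechowski gave feasible algorithms that decide whether a subspace of $\mathbb{R}^m$, ordered coordinate-wise, is a lattice, and whether it is directed. We give a simpler proof of their results. For a subspace given by a basis of $n$ nonnegative vectors, the lattice property is decided by one Gauss–Jordan elimination, in $O(mn^2)$ arithmetic operations and comparisons. The proof uses neither linear programming nor any earlier description of lattice-subspaces. For an arbitrary basis, directedness is decided by one system of linear inequalities. For rational data, both tests take polynomial time in the bit model. For real algebraic data, they take time polynomial in the input length and in a given bound on the degree of the field generated by the data.

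*Key words and phrases.* Ordered vector space, lattice-subspace, directed order, Gauss–Jordan elimination.

## 1. Introduction

The theory of minimum-cost portfolio insurance leads to the question of whether the span of given nonnegative payoff vectors is a lattice [3]. We recall the notions involved.

We write $u(i)$ for the $i$-th coordinate of $u\in\mathbb{R}^m$, and $u\le v$ if $u(i)\le v(i)$ for all $i$. A vector $u$ is *positive* if $u\ge0$. A subspace $W\subseteq\mathbb{R}^m$ is *directed* if any two of its vectors have an upper bound in $W$. It is a *lattice-subspace* if, among these upper bounds, there is always a least one, $u\vee v$. The corresponding statements about lower bounds follow by changing signs. Note that $u\vee v$ need not be the coordinate-wise maximum, which may lie outside $W$.

Abramovich, Aliprantis and Polyrakis [1] characterized lattice-subspaces, and Del Valle and Wojciechowski [6] characterized directed subspaces. The resulting tests take exponential time. Feasible tests were given by Del Valle, Kreinovich and Wojciechowski [5, Theorems 2.5, 2.6, 3.1, 3.2]; see also [14]. Their proof for lattices combines the main theorem of [1], polynomial-time linear programming, and a uniqueness theorem for "pre-fundamental" sets of indices. We replace all three by one elementary lemma, which finds coordinates at which $u\vee v$ does equal the ordinary maximum. For directedness, we solve one system of inequalities instead of one for each basis vector.

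Several ingredients come from earlier work.

- The normalization of rows is due to Polyrakis [13]. It is combined with a convex hull computation in [11].
- Extracting the vertices of a simplex one at a time is a standard method in nonnegative matrix factorization [9, 12]. Our rule for ties is the one used by Gillis and Vavasis [9]. Their Theorem 1, together with [1], would also give a test without linear programming; our proof needs neither result.
- Lemma 2.2 is an elementary finite version of the classical fact that lattice operations in a function space are pointwise on its Choquet boundary (cf. [4]).

The contribution of this note is the short direct argument that joins these ideas.

As in [5], the input consists of real algebraic numbers. The running times in [5] treat linear programming as a polynomial-time routine and do not track the size of the numbers. We count arithmetic operations and comparisons, and we also bound the number of bit operations. For the latter purpose, each number is given by its minimal polynomial over $\mathbb{Z}$ and a rational isolating interval. We let $L$ be the total length of the input, and $D$ a given upper bound on the degree of the field generated by its entries. Thus $D=1$ for rational data, and $D$ is constant for any fixed number field. Our bit bounds are polynomial in $L$ and $D$, as is the bound for linear programming over algebraic numbers in [2]. Remark 2.6 shows that removing $D$ from the lattice bound would settle an open problem.

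## 2. Lattice Order

Let $W$ be spanned by a set $X=\{x_1,\dots,x_n\}$ of linearly independent positive vectors, written as the columns of an $m\times n$ matrix. The algorithm of [5] discards redundant rows of this matrix, solving a linear program for each row. We select $n$ rows by pivoting instead.

First, delete the zero rows and divide every other row by the sum of its entries. This replaces $W$ by an order-isomorphic space, for which we keep the letters $W$ and $m$. Denote the new matrix by $A$ and its rows by $y_1,\dots,y_m$. The columns of $A$ form a basis of $W$, and their sum is
$$\mathbf 1=(1,\dots,1)\in W .$$
The algorithm **PIVOT** is Gauss–Jordan elimination on these columns, with partial pivoting. Ties are resolved in favor of the row $y_i$ of greatest Euclidean length.

> input $X$
> form $A$, and let $b_1,\dots,b_n$ be its columns
> for $k=1,\dots,n$
> &emsp;among the indices $i$ maximizing $|b_k(i)|$, let $p_k$ be one maximizing $\|y_i\|^2$
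> &emsp;$b_k:=b_k/b_k(p_k)$
> &emsp;for all $j\ne k$: $\;b_j:=b_j-b_j(p_k)\,b_k$
> if $b_1,\dots,b_n\ge0$ then **PIVOT**$(X)=$ `yes`, else **PIVOT**$(X)=$ `no`

The vectors $b_1,\dots,b_n$ remain a basis of $W$ throughout, so we never divide by zero. After round $k$ we have
$$b_j(p_l)=\delta_{jl}\qquad\text{for all } j \text{ and all } l\le k. \tag{2.1}$$
Indeed, round $k$ establishes this for $l=k$, and it does not change the earlier pivot coordinates because $b_k$ vanishes there. Hence, at the end,
$$w=\sum_{k=1}^n w(p_k)\,b_k\qquad\text{for every } w\in W. \tag{2.2}$$

**Definition 2.1.** An index $p$ is a *peak* if some $w\in W$ attains its maximum at $p$, and $\|y_i\|\le\|y_p\|$ for every $i$ with $w(i)=w(p)$.

Every pivot $p_k$ is a peak: take for $w$ the vector $b_k$ just after the division in round $k$.

**Lemma 2.2.** *If $p$ is a peak and $u,v\in W$ have a least upper bound $s$ in $W$, then $s(p)=\max\{u(p),v(p)\}$.*

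*Proof.* Let $w$ be as in Definition 2.1. The vector $g=Ay_p$ lies in $W$ and has coordinates $g(i)=\langle y_i,y_p\rangle$. If $y_i\ne y_p$, then either $w(i)<w(p)$, or $w(i)=w(p)$ and
$$2g(i)<\|y_i\|^2+\|y_p\|^2\le 2g(p).$$
So, for small $\varepsilon>0$, the vector $f=w+\varepsilon g$ satisfies $f(i)<f(p)$ whenever $y_i\ne y_p$.

Put $c=\max\{u(p),v(p)\}$ and
$$z=c\,\mathbf 1+t\,\bigl(f(p)\,\mathbf 1-f\bigr)\in W .$$
If $y_i=y_p$, every vector of $W$ has the same value at $i$ as at $p$, so $z(i)=c\ge u(i),v(i)$. All other coordinates of $z$ tend to $+\infty$ with $t$. Thus $z\ge u,v$ for large $t$, and then $c\le s(p)\le z(p)=c$. □

Correctness of the algorithm follows at once.

**Theorem 2.3.** *Let $X\subseteq\mathbb{R}^m$ be a set of linearly independent positive vectors. Its span $W$ is a lattice-subspace if and only if* **PIVOT**$(X)=$ `yes`.

*Proof.* ($\Leftarrow$) If all $b_k\ge0$, then by (2.2) a vector $w\in W$ is positive exactly when all $w(p_k)\ge0$. So $w\mapsto(w(p_1),\dots,w(p_n))$ is an order isomorphism of $W$ onto the lattice $\mathbb{R}^n$.

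($\Rightarrow$) Let $s=b_k\vee0$ in $W$. By (2.1), $b_k$ is nonnegative at every pivot. By Lemma 2.2, $s$ therefore agrees with $b_k$ at every pivot. Now (2.2) gives $b_k=s\ge0$. □

**Theorem 2.4.** *The algorithm* **PIVOT** *uses $O(mn^2)$ arithmetic operations and comparisons. On real algebraic input, its answer can be computed in a number of bit operations polynomial in $L$ and $D$.*

*Proof.* The normalization, the computation of all $\|y_i\|^2$, each of the $n$ rounds, and the final test cost $O(mn)$ operations each. This proves the first claim.

The second claim is the usual size estimate for elimination. After round $k$, the vectors $b_1,\dots,b_k$ lie in the span of the first $k$ columns of $A$. Each later $b_j$ differs from the $j$-th column of $A$ by a vector of that span. By (2.1) and Cramer's rule, each $b_j(i)$ is a quotient of two determinants formed from $A$, determined by $i$, $j$ and the pivots. So it suffices to store the pivots. After clearing denominators, each comparison reduces to finding the signs of a bounded number of expressions $E$. Each $E$ is a signed sum of at most two products of $O(n)$ factors, and each factor is a minor of the input matrix, a row sum, or the sum of squares of a row.

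Multiply $X$ by the product of the (positive) leading coefficients of the minimal polynomials. This leaves $A$ unchanged and makes all entries algebraic integers whose conjugates have modulus $2^{O(L)}$. Then $E$ is an algebraic integer of degree at most $D$ whose conjugates have modulus at most $2^q$, with $q$ polynomial in $L$. If $E\ne0$, the product of its conjugates is a nonzero integer, so $|E|\ge2^{-qD}$. Hence the sign of $E$, zero included, is found by evaluating $E$ on rational approximations of the entries with polynomially many bits in $L$ and $D$. Bisection supplies these approximations, and rational determinants are computable in polynomial time [7]. □

This completes the proof for lattices. The next two remarks are not needed for it.

**Remark 2.5.** The criterion of [1] and the correctness of the particular algorithm in [5] follow from Theorem 2.3. Call a family of rows *generating* if every row is a nonnegative combination of its members. The criterion says that $W$ is a lattice-subspace exactly when some generating family is linearly independent. The algorithm of [5] finds a minimal generating family and tests it for independence. The normalization affects neither condition.

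If a generating family is independent, restriction to its $n$ indices is an order isomorphism of $W$ onto $\mathbb{R}^n$. Conversely, let $W$ be a lattice-subspace. Applying (2.2) to the columns of $A$ gives $y_i=\sum_k b_k(i)\,y_{p_k}$. So the rows $y_{p_k}$ form a basis in which all rows have nonnegative coordinates. Every generating family must then contain a positive multiple of each $y_{p_k}$. A minimal one contains nothing else, and is independent.

**Remark 2.6.** Let $a_1,\dots,a_r,K$ be positive integers with $r\ge2$, and let $e_1,\dots,e_r$ be the unit vectors of $\mathbb{R}^r$. Consider the matrix with rows
$$\rho_k=(e_k,\sqrt{a_k})\quad(k\le r),\qquad \rho_{r+1}=(0,\dots,0,1),\qquad \rho_{r+2}=(1,\dots,1,K).$$
Its columns are positive and independent. Up to a scalar, the only relation among its rows is
$$\rho_{r+2}=\rho_1+\dots+\rho_r+\Bigl(K-\sum_k\sqrt{a_k}\Bigr)\rho_{r+1}.$$
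By Remark 2.5, the columns span a lattice-subspace exactly when some row is a nonnegative combination of the others, that is, when $\sum_k\sqrt{a_k}\le K$. Whether this inequality can be decided in polynomial bit time is a long-standing open question (see [8]). Any lattice test polynomial in $L$ alone, for unrestricted algebraic input, would answer it.

## 3. Directed Order

Now let $X=\{x_1,\dots,x_n\}$ be any basis of a subspace $W\subseteq\mathbb{R}^m$, not necessarily positive. In [5], a system of inequalities is solved for each $x_j$, in order to write it as a difference of positive vectors. One system is enough, by the classical observation that a finite-dimensional directed space has an order unit.

Let $S$ be the set of indices $i$ such that $x_k(i)\ne0$ for some $k$. Consider the following system in the unknowns $c_1,\dots,c_n$:
$$\sum_{k=1}^n c_k\,x_k(i)\ge1\qquad(i\in S). \tag{3.1}$$

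> input $X$
> if (3.1) has a solution then **DIRECTED**$(X)=$ `yes`, else **DIRECTED**$(X)=$ `no`

**Theorem 3.1.** *The subspace $W$ is directed if and only if* **DIRECTED**$(X)=$ `yes`.

*Proof.* If $W$ is directed, the finitely many vectors $\pm x_k$ have an upper bound $e\in W$. Then $e(i)\ge\max_k|x_k(i)|>0$ for $i\in S$, so the coefficients of a large multiple of $e$ solve (3.1).

Conversely, let $e=\sum_k c_kx_k$ for a solution of (3.1). All vectors of $W$ vanish outside $S$. So for any $u,v\in W$ we have $te\ge u,v$ when $t$ is large. □

For the running time we use linear programming, as [5] does. Solvability of a system of linear inequalities with real algebraic coefficients is decidable in time polynomial in $L$ and $D$ [2]. For rational systems with $O(m)$ unknowns and inequalities, $O(m^{3.5}L)$ arithmetic operations suffice [10]. In [5], the factor $L$ is suppressed and one system is charged $O(m^{3.5})$.

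**Theorem 3.2.** *The algorithm* **DIRECTED** *runs in time polynomial in $L$ and $D$. If one system is charged $O(m^{3.5})$, as in* [5]*, its total cost is $O(m^{3.5})$.*

*Proof.* Finding $S$ takes $O(mn)$ comparisons. The algorithm then tests one system of at most $m$ inequalities in $n\le m$ unknowns. □

The corresponding bound in [5] is $O(m^{4.5})$. The linear programming cannot be bypassed here: for a matrix $M$ with independent columns and no zero row, Theorem 3.1 says that its column space is directed exactly when the strict system $Mc>0$ is solvable.
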